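# Evaluating Entanglement-Assisted Quantum Differential Privacy by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum differential privacy limits what a measurement can reveal about the input of a quantum mechanism. Li, Guan and Ying recently extended it to adversaries who keep an entangled reference system. Their main theorem states that a mechanism is private in this sense exactly when its Choi matrix satisfies a two-sided matrix inequality, so that a semidefinite program gives the optimal privacy parameter. The hard direction has so far required a separation theorem or semidefinite duality.

In this paper, we give a short proof of the full theorem that needs neither. We choose the candidate solution that violates the two inequalities least, in the sense of least squares. Its two violations are positive matrices with equal marginals, and so they define a legitimate pair of inputs. The privacy inequality for this one pair says that a sum of two squares is at most zero, and both violations vanish. Beyond basic linear algebra, we use only that a continuous function attains its minimum on a compact set.

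## 1. Introduction

Differential privacy [2] protects sensitive data by bounding how much a change of input can change the probability of any observation. Its quantum extensions [3], [4] impose this bound on every measurement of a channel's output. *Entanglement-assisted quantum differential privacy* (EA-QDP), introduced by Li, Guan and Ying [1], also lets the adversary measure a reference system that is entangled with the input.

This definition ranges over reference systems of every dimension. The main theorem of [1] reduces it to one finite condition: a mechanism with Choi matrix $J$ is $\varepsilon$-EA-QDP if and only if some matrix $\omega$ satisfies the *sandwich*
$$J\le I\otimes\omega\le e^{\varepsilon}J.$$

The difficulty is to produce $\omega$ from the privacy guarantee. The proof in [1] assumes that no $\omega$ exists and forms two convex sets of matrix pairs. It shows that their difference is closed, separates them strictly, and then recovers positivity and equal marginals from the separating functional. One can instead invoke strong duality for semidefinite programming (SDP), which moves this work into a general theorem. *Can we simply say which $\omega$ to take, and which pair of inputs shows that it works?*

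We can. Take an $\omega$ that minimizes the squared violations of the sandwich, and build the inputs from the violations themselves. Least squares is a classical route to theorems of the alternative for linear inequalities [7]–[9]. Our observation is that, for the sandwich, its optimality condition is exactly the equal-marginal condition of EA-QDP. The theorem belongs to [1], and this paper contributes the following:

1. **An elementary proof.** We prove the theorem for every mechanism, including those with a singular Choi matrix, and at every $\varepsilon$, including the optimal one. The hard direction takes one minimization and one trace identity.
2. **One equation for certificate and attack.** We identify a matrix equation that always has a solution. Each solution either certifies privacy or gives an explicit attack.

Sec. 2 fixes notation, and Sec. 3 shows the idea on one qubit. Sec. 4 states the results and compares the proofs. Sec. 5 reviews earlier work, and Sec. 6 concludes. Complete proofs are in Appendix A.

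## 2. Preliminaries

This section contains all the facts that the proof uses. Every space is finite-dimensional.

### 2.1. Matrices and Quantum Channels

*Positive parts.* We write $X\le Y$ if $Y-X$ is positive semidefinite, and $\|X\|^2:=\operatorname{Tr}(X^\dagger X)$. For Hermitian $X$, the *positive part* $X_+$ is obtained by replacing the negative eigenvalues with zero. Thus $X_+\ge0$, $X\le X_+$, and $\operatorname{Tr}(X_+X)=\|X_+\|^2$. Moreover,
$$X\le Y\quad\Longrightarrow\quad\|X_+\|\le\|Y\|,\tag{1}$$
because $\|X_+\|^2=\operatorname{Tr}(X_+X)\le\operatorname{Tr}(X_+Y)\le\|X_+\|\,\|Y\|$. In particular, $\|(X+H)_+\|\le\|X_+\|+\|H\|$ for Hermitian $H$, so $\|X_+\|$ is continuous in $X$.

*Choi matrices.* A *mechanism* is a quantum channel $\mathcal E$ on a system $S$ of dimension $d$. With $|\Omega\rangle:=\sum_{i=1}^d|i\rangle|i\rangle$, its Choi matrix is
$$J:=(\mathcal I\otimes\mathcal E)(|\Omega\rangle\langle\Omega|).$$
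It satisfies $J\ge0$ and $\operatorname{Tr}J=d$. We always call the first tensor factor $R$ and the second $S$.

*Vectors as matrices.* For a reference system $R$ of any dimension, every vector of $\mathcal H_R\otimes\mathcal H_S$ has the form $|V\rangle:=(V\otimes I)|\Omega\rangle$ for a matrix $V:\mathbb C^d\to\mathcal H_R$. Expanding $|V\rangle\langle V|=\sum_{i,j}V|i\rangle\langle j|V^\dagger\otimes|i\rangle\langle j|$ gives
$$(\mathcal I\otimes\mathcal E)(|V\rangle\langle V|)=(V\otimes I)\,J\,(V^\dagger\otimes I),\tag{2}$$
$$\operatorname{Tr}_S|V\rangle\langle V|=VV^\dagger,\qquad \operatorname{Tr}_R|V\rangle\langle V|=(V^\dagger V)^\top.\tag{3}$$

### 2.2. Differential Privacy

**Definition 1** (EA-QDP [1]). Let $\varepsilon\ge0$. A mechanism $\mathcal E$ is *$\varepsilon$-EA-QDP* if
$$\operatorname{Tr}\big[M(\mathcal I\otimes\mathcal E)(\rho)\big]\le e^\varepsilon\operatorname{Tr}\big[M(\mathcal I\otimes\mathcal E)(\sigma)\big]\tag{4}$$
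for every reference system $R$, all states $\rho,\sigma$ on $R\otimes S$ with $\operatorname{Tr}_S\rho=\operatorname{Tr}_S\sigma$, and all $0\le M\le I$. The infimum of such $\varepsilon$ is denoted by $\varepsilon^*_{\rm EA}(\mathcal E)$, with $\inf\varnothing=+\infty$.

The matrices $0\le M\le I$ are exactly those that represent sets of outcomes of a measurement, so this agrees with [1, Definition 3].

By scaling, (4) extends to all $M\ge0$. It also extends to all $\rho,\sigma\ge0$ with $\operatorname{Tr}_S\rho=\operatorname{Tr}_S\sigma$, since two such matrices either both vanish or become states on division by their common trace.

## 3. Motivating Example: From Violations to an Attack

Consider the qubit mechanism $\mathcal E_{XZ}(\rho)=\frac13(\rho+X\rho X+Z\rho Z)$ of [1], where $X,Z$ are Pauli matrices. Its Choi matrix is $J=\frac23(I-\Pi)$, where $\Pi$ projects onto $(|01\rangle-|10\rangle)/\sqrt2$.

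*A candidate that fails twice.* Try $\omega=cI$ with $0<c<\frac23$. For every $\varepsilon\ge0$, the two sides of the sandwich fail by
$$P=(J-cI)_+=\big(\tfrac23-c\big)(I-\Pi),\qquad Q=(cI-e^\varepsilon J)_+=c\,\Pi.$$
Raising $c$ shrinks $P$ and enlarges $Q$. The total squared error $3(\frac23-c)^2+c^2$ is least at $c=\frac12$. At this same value, $P$ and $Q$ have equal marginals, both $I/4$.

*The attack.* Normalize the violations to the states $(I-\Pi)/3$ and $\Pi$, and submit them. The projection onto $|\Omega\rangle/\sqrt2$ accepts the first output with probability $\frac13$ and the second with probability $0$. The best failed certificate has thus exposed the unbounded leakage found in [1]. We show next that best candidates always have violations with equal marginals.

## 4. Evaluating EA-QDP

We first state the theorem, then introduce the one notion that its proof needs.

**Theorem 1** (Evaluating EA-QDP by SDP [1, Theorem 3]). *A mechanism $\mathcal E$ with Choi matrix $J$ is $\varepsilon$-EA-QDP if and only if some $\omega\ge0$ on $\mathcal H_S$ satisfies*
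$$J\le I\otimes\omega\le e^\varepsilon J.\tag{5}$$
*Hence $\varepsilon^*_{\rm EA}(\mathcal E)=\ln\gamma^*$, where*
$$\gamma^*:=\min\{\gamma\in\mathbb R:\ J\le I\otimes\omega\le\gamma J\text{ for some }\omega\ge0\},\tag{6}$$
*and $\gamma^*=+\infty$ if this set is empty.*

Sufficiency follows by conjugating (5) with $V\otimes I$ and using (2). The substance of the theorem is the converse.

### 4.1. Balanced Candidates

*Classical intuition.* Fix an output $y$ of a classical mechanism, and seek a number $q$ with $p(y|x)\le q\le e^\varepsilon p(y|x')$ for all $x,x'$. The usual choice $q=\max_xp(y|x)$ does not extend to matrices, which need not have a least upper bound. Instead, use the intermediate value theorem to choose $q$ with
$$\sum_x\big(p(y|x)-q\big)_+=\sum_{x}\big(q-e^\varepsilon p(y|x)\big)_+.$$
If both sides are positive, then $p(y|x)>q>e^\varepsilon p(y|x')$ for some $x,x'$, and privacy fails. For a private mechanism, both sides are therefore zero, and $q$ works. This choice does extend to matrices, with the partial trace in place of the sum.

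**Definition 2** (Violations and balance). Fix $\mathcal E$ and $\varepsilon$. The *violations* of a Hermitian matrix $\omega$ on $\mathcal H_S$ are
$$P_\omega:=(J-I\otimes\omega)_+,\qquad Q_\omega:=(I\otimes\omega-e^\varepsilon J)_+.$$
We call $\omega$ *balanced* if $\operatorname{Tr}_RP_\omega=\operatorname{Tr}_RQ_\omega$.

Clearly, (5) holds exactly when both violations vanish. Balance is a weaker requirement, and it can always be met.

**Theorem 2** (Existence of a balanced candidate). *For every mechanism and every $\varepsilon\ge0$, the function*
$$f(\omega):=\|P_\omega\|^2+\|Q_\omega\|^2$$
*attains its minimum over Hermitian matrices, and every minimizer is balanced.*

*Sketch of proof.* If the two marginals differ, a small step along their difference lowers $f$. See Appendix A.1.

For a balanced $\omega$, the terms containing $\omega$ cancel from $f$ and leave
$$f(\omega)=\operatorname{Tr}(JP_\omega)-e^\varepsilon\operatorname{Tr}(JQ_\omega).$$
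The right-hand side is the amount by which one admissible pair of inputs violates (4). Privacy therefore forces $f(\omega)=0$, which gives Theorem 1 (Appendix A.2). The proof also shows that a single test decides privacy.

**Corollary 1** (Certificate or attack). *Let $\omega$ be any balanced matrix. Either $\omega$ satisfies (5), or its violations determine states $\rho,\sigma$ with $\dim\mathcal H_R=d$ and $\operatorname{Tr}_S\rho=\operatorname{Tr}_S\sigma$ such that, for $M=|\Omega\rangle\langle\Omega|/d$,*
$$\operatorname{Tr}\big[M(\mathcal I\otimes\mathcal E)(\rho-e^\varepsilon\sigma)\big]=\frac{f(\omega)}{d\operatorname{Tr}P_\omega}>0.$$
*In particular, it suffices to check Definition 1 for $\dim\mathcal H_R=d$, which recovers the dimension bound of [1, Theorem 2].*

### 4.2. Comparison with the Separation Proof

Table 1 shows what happens to each step of the original proof.

**Table 1.** The two proofs of Theorem 1.

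| Task | Proof in [1] | This proof |
|---|---|---|
| Topological step | A difference of convex sets is closed, by a rescaled subsequence argument | A sublevel set of $f$ is visibly bounded |
| Obtain $P,Q$ | Strict separation in a space of matrix pairs | Explicit formulas in $\omega$ |
| Show $P,Q\ge0$ | Scaling and testing on the positive cone | True by definition |
| Equal marginals | Unboundedness of a linear functional | Expanding a square |
| Turn $P,Q$ into inputs | Swap and transpose, with a four-index computation | The same map, read off from (2) and (3) |
| Sufficiency | Choi's theorem and the completely positive order | (2) and (3) again |

Nearest-point arguments also underlie the separation theorem, so the two proofs have a common geometric origin. The saving comes from the fact that the residuals here are explicit positive parts. They can be used as they stand, with no general theorem to apply and no functional to interpret afterwards.

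## 5. Related Work

*Quantum differential privacy.* Zhou and Ying [3] introduced quantum differential privacy, and Hirche, Rouzé and Stilck França [4] developed its information-theoretic treatment. The closest work is [1], to which Definition 1 and Theorem 1 are due. We keep two ingredients of its attack: the maximally entangled test, and the swap-and-transpose map, which we write as $|V\rangle\mapsto|V^\dagger\rangle$. We replace its existence argument and assume none of its results.

*Semidefinite certificates.* The program (6) appeared earlier in the work of Ji, Regula and Wilde [5, Eq. (9)], as a formula for the projective mutual information of a channel. In a study of parallel composition, Guan and Qin [6, Sec. 3.1] maximize $\operatorname{Tr}[B(\rho-\gamma\sigma)]$ over states with equal marginals. By SDP duality, the value is the least $\delta$ such that $B\le I\otimes Z\le\gamma B+\delta I$ for some Hermitian $Z$. Taking $B=J/d$ and adding the input construction of [1] gives a second route to Theorem 1. That route needs the derivation of a dual program, a constraint qualification, and the strong duality theorem with attainment. Theorem 2 and one trace identity replace all three.

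*Least squares and Choi matrices.* Using a least-squares residual as a certificate of infeasibility is an established idea for scalar linear systems; see Dax [7], [8] and Contesse, Hiriart-Urruty and Penot [9]. Theorem 2 adapts it to a two-sided matrix inequality. Inequality (1) is a form of the standard description of the nearest positive semidefinite matrix [10]. The conjugation argument for sufficiency is also standard, and appears in the evaluation of channel divergences [11, Lemma 12], [12, Lemma 9].

## 6. Conclusion

We proved the SDP characterization of EA-QDP from first principles. A least-squares candidate for the sandwich has violations with equal marginals, and privacy for the corresponding pair of inputs forces them to vanish. When the mechanism is not private, the same two matrices give the attack.

## Appendix A. Deferred Proofs

### A.1. Proof of Theorem 2

*A minimizer exists.* The function $f$ is continuous. On the nonempty closed set $\{\omega: f(\omega)\le f(0)\}$, the matrices $P_\omega$ and $Q_\omega$ are bounded. So is $\omega$, because
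$$J-P_\omega\le I\otimes\omega\le e^\varepsilon J+Q_\omega.$$
This set is therefore compact, and $f$ attains its minimum.

*A minimizer is balanced.* Let $\omega$ be a minimizer, and put $H:=\operatorname{Tr}_R(P_\omega-Q_\omega)/(2d)$. Since $X\le X_+$,
$$J-I\otimes(\omega+H)\le P_\omega-I\otimes H,\qquad I\otimes(\omega+H)-e^\varepsilon J\le Q_\omega+I\otimes H.$$
By (1),
$$\begin{aligned}
f(\omega+H)&\le\|P_\omega-I\otimes H\|^2+\|Q_\omega+I\otimes H\|^2\\
&=f(\omega)-2\operatorname{Tr}\big[H\operatorname{Tr}_R(P_\omega-Q_\omega)\big]+2d\|H\|^2\\
&=f(\omega)-2d\|H\|^2.
\end{aligned}$$
Minimality gives $H=0$. $\square$

### A.2. Proof of Theorem 1

*Sufficiency.* Assume (5), and write a state on any $R\otimes S$ as $\rho=\sum_k|V_k\rangle\langle V_k|$. Conjugate (5) by $V_k\otimes I$ and sum over $k$. By (2) and (3),
$$(\mathcal I\otimes\mathcal E)(\rho)\le(\operatorname{Tr}_S\rho)\otimes\omega\le e^\varepsilon(\mathcal I\otimes\mathcal E)(\rho).$$
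If $\operatorname{Tr}_S\rho=\operatorname{Tr}_S\sigma$, the left inequality for $\rho$ and the right inequality for $\sigma$ give (4).

*Necessity.* Assume that $\mathcal E$ is $\varepsilon$-EA-QDP. By Theorem 2, there is a balanced $\omega$; let $P,Q$ be its violations. Write $P=\sum_k|V_k\rangle\langle V_k|$ with $d\times d$ matrices $V_k$, and put $P':=\sum_k|V_k^\dagger\rangle\langle V_k^\dagger|\ge0$. By (3) and (2),
$$\begin{gathered}
\operatorname{Tr}_SP'=\sum_kV_k^\dagger V_k=(\operatorname{Tr}_RP)^\top,\\
\langle\Omega|(\mathcal I\otimes\mathcal E)(P')|\Omega\rangle=\sum_k\langle V_k|J|V_k\rangle=\operatorname{Tr}(JP).
\end{gathered}\tag{7}$$
Define $Q'$ from $Q$ in the same way. Balance gives $\operatorname{Tr}_SP'=\operatorname{Tr}_SQ'$. The scaled form of (4), with inputs $P',Q'$ and $M=|\Omega\rangle\langle\Omega|$, therefore reads $\operatorname{Tr}(JP)\le e^\varepsilon\operatorname{Tr}(JQ)$.

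Balance also gives $\operatorname{Tr}[P(I\otimes\omega)]=\operatorname{Tr}[Q(I\otimes\omega)]$, so
$$\begin{aligned}
\|P\|^2+\|Q\|^2&=\operatorname{Tr}\big[P(J-I\otimes\omega)\big]+\operatorname{Tr}\big[Q(I\otimes\omega-e^\varepsilon J)\big]\\
&=\operatorname{Tr}(JP)-e^\varepsilon\operatorname{Tr}(JQ).
\end{aligned}\tag{8}$$
The right-hand side is at most zero. Hence $P=Q=0$, which is (5). Finally, $\omega\ge0$ because $I\otimes\omega\ge J\ge0$.

*The SDP value.* Taking traces in $J\le\gamma J$ shows that every feasible $\gamma$ in (6) is at least $1$. By the equivalence just proved, the feasible values are exactly the numbers $e^\varepsilon$ for which $\mathcal E$ is $\varepsilon$-EA-QDP. This set is closed, since each inequality (4) is a closed condition on $e^\varepsilon$. If it is nonempty, it has a least element $\gamma^*$, and $\varepsilon^*_{\rm EA}(\mathcal E)=\ln\gamma^*$. If it is empty, both quantities are $+\infty$. $\square$

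### A.3. Proof of Corollary 1

Identities (7) and (8) hold for every balanced $\omega$, whether or not $\mathcal E$ is private. By balance and (7), the positive matrices $P,Q,P',Q'$ have a common trace $t$. If $t=0$, then $P=Q=0$ and (5) holds. Otherwise, $\rho:=P'/t$ and $\sigma:=Q'/t$ are states with equal marginals on $R$, and (7) and (8) give the gap $f(\omega)/(dt)>0$.

If (4) holds whenever $\dim\mathcal H_R=d$, the second case is impossible. The balanced matrix supplied by Theorem 2 then satisfies (5), and sufficiency gives (4) for every reference system. $\square$
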